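# Optimal Summaries for Entropy-Based Splits in Sorted Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile summaries let a streaming learner find a split of a continuous feature whose entropy is within $\varepsilon$ of the best, but their size grows at least as $1/\varepsilon$. We determine how far this can be improved when the stream is sorted by the feature. For every fixed number $c\ge2$ of classes, we give a deterministic one-pass summary of $O(\varepsilon^{-(1-2^{1-c})})$ words. The exponent is thus $1/2$ for two classes, $3/4$ for three and $7/8$ for four. We prove that this is optimal up to a constant factor, even among randomized algorithms, when $\varepsilon$ is small, the stream has $n\ge1/\varepsilon$ examples, and the feature has at least $n^2$ possible values. Both bounds rest on a geometric theorem: in fixed dimension $d\ge 2$, approximating the convex hull of a curve of unit length to within $\varepsilon$ takes $\Theta(\varepsilon^{-(1-2^{1-d})})$ vertices in the worst case.

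## 1 Introduction

Many learning methods repeatedly ask where a continuous feature should be cut to separate the classes best. When the examples arrive in a stream, the answer has to come from a small summary. If the examples are independent and identically distributed, an initial sample serves this purpose. Otherwise the summary must follow the entire stream.

Pawling, Chawla, and Chaudhary [1] study the second situation. They keep exponentially spaced quantiles for every feature and class, in space $O(\varepsilon^{-3}\log^2 n)$ per pair, and estimate the entropy of a split with relative error $9\varepsilon$ plus absolute error $9\varepsilon$. One of their stress tests is a stream *sorted by the feature being evaluated*. On this order equal width and equal frequency summaries do poorly, while their summary remains accurate. The order also occurs naturally, whenever the feature is a timestamp or the data is read from an index.

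Sorted streams may look easy, since the class counts on the left of each threshold are known exactly as the threshold goes by. The counts on the right, however, lie in the future. The algorithm must therefore retain a good threshold for every possible continuation.

In this paper we find how much memory this takes. Throughout, the number of classes $c\ge 2$ is fixed, and
$$\alpha_c=1-2^{1-c}.$$
Our technique, the *hull summary*, keeps a few vectors of class counts whose convex hull approximates that of all the others (Section 3). On a sorted stream it finds a threshold with absolute error $\varepsilon$ in $O(\varepsilon^{-\alpha_c})$ words. A variant with $O(\varepsilon^{-\alpha_c}\log^4 n)$ words has purely relative error (Section 4).

We then show that the exponent cannot be improved (Section 5). Let $\varepsilon$ be small, let $n\ge1/\varepsilon$, and let the feature take values in $\{1,\dots,U\}$ with $U\ge n^2$. Every one-pass algorithm needs $\Omega(\varepsilon^{-\alpha_c}\log U)$ bits to find such a threshold, which matches the hull summary up to a constant factor. Merely estimating the best information gain takes $\Omega(\varepsilon^{-\alpha_c})$ bits.

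The exponent comes from a question about curves. A polytope within $\varepsilon$ of the convex hull of a unit-length curve in $\mathbb R^d$ can be obtained from $O(1/\varepsilon)$ equally spaced points. We show that $O(\varepsilon^{-\alpha_d})$ points suffice, and that some curves need this many.

### Related Work

For streams in arbitrary order, Pham, Ta, and Vu [2] give algorithms for several split criteria. Ta and Vu [3] show that $\tilde\Theta(1/\varepsilon)$ is the one-pass space complexity of two-class Gini and misclassification splits with absolute error $\varepsilon$. Their lower bounds place late examples between the feature values of early ones, which a sorted stream does not permit. Optimal quantile sketches [4] also have size of order $1/\varepsilon$. We know of no earlier lower bound for approximate splits on sorted streams, and of no earlier $o(1/\varepsilon)$ upper bound for entropy with three or more classes.

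The use of concavity to discard thresholds goes back at least to Fayyad and Irani [5], and the use of convex hulls of count vectors to Fukuda et al. [6]. Romano et al. [7] and Pishchagina et al. [8] maintain exact hulls of partial sums to detect changepoints, and bound their expected size for random data. Our bounds concern approximate hulls in the worst case.

A convex body of unit diameter in $\mathbb R^d$ can be approximated with $O(\varepsilon^{-(d-1)/2})$ vertices [9]. There are streaming versions of this result [10, 11], as well as versions that compete with the smallest approximation of the given input [12]. The planar case already yields our two-class upper bound up to logarithmic factors. For $d\ge3$, however, the general bound is no better than equal spacing along the curve.

We borrow three standard tools: merge-and-reduce [13, 10], the idea of giving geometrically varying capacities to the levels of a sketch [4], and reduction from the index problem [14].

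## 2 Motivating Applications

Our first application is the choice of a split by information gain. A stream has $n$ examples, each with a feature value in $\{1,\dots,U\}$ and a class in $\{1,\dots,c\}$. It is *sorted* if the feature values are nondecreasing. A word has $\Theta(\log(nU/\varepsilon))$ bits. Hidden constants depend only on $c$, or on the dimension in geometric statements.

Write $|x|$ for the $\ell_1$ norm, and compare vectors coordinatewise. Let $x_t\in\mathbb Z^c$ hold the class counts of the first $t$ examples, and let $T=x_n$. The points $x_0,\dots,x_n$ form a monotone lattice path. For $x\ge0$ and $0\le x\le T$ respectively, define
$$\Phi(x)=\sum_{y=1}^c x_y\ln\frac{|x|}{x_y},\qquad F_T(x)=\Phi(x)+\Phi(T-x).$$
Here a subscript $y$ denotes a coordinate, and terms with $x_y=0$ vanish.

If exactly $t$ examples have feature value at most $v$, we call $t$ a *cut*. The entropy of the split at $v$ is $I(v)=F_T(x_t)/n$, and we put $I^*=\min_v I(v)$. A threshold is *$\varepsilon$-optimal* if $I(v)\le I^*+\varepsilon$. The information gain is $G_T(x_t)/n$, where
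$$G_T(x)=\Phi(T)-F_T(x).$$
Since $T$ can be kept exactly, estimating $I^*$ to within $\varepsilon$ is the same as estimating the best gain.

Our second application is the same problem under another name. For any categorical sequence, $G_T(x_t)$ is the log-likelihood ratio for a single change of distribution at time $t$.

We use the following properties. The function $\Phi$ is concave, homogeneous of degree one, and nondecreasing, with $\partial_y\Phi(x)=\ln(|x|/x_y)$. Thus $F_T$ is concave, while $G_T$ is convex, nonnegative, and zero at $0$ and $T$. Also,
$$|\partial_yF_T(x)|\le\ln\frac{n}{\min(x_y,T_y-x_y)}.\tag{1}$$
Finally, if $0\le x,x'\le T$ and $|x-x'|\le\delta\le n$, then
$$|F_T(x)-F_T(x')|=O\big(\delta\ln(en/\delta)\big).\tag{2}$$
To see (2), write $\Phi(x)=\psi(|x|)-\sum_y\psi(x_y)$ with $\psi(s)=s\ln(s/n)$, and integrate the bound $|\psi'(s)|\le\ln(en/s)$.

## 3 Summarization Method

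### 3.1 Approximate Hulls

A *$\delta$-hull* of a finite set $S\subset\mathbb R^d$ is a subset $Q\subseteq S$ such that every point of $S$ is within $\ell_1$ distance $\delta$ of $\operatorname{conv}Q$. A concave function attains its minimum over $\operatorname{conv}Q$ at a point of $Q$. Hence a $\delta$-hull of the count vectors contains a nearly best cut, whatever $T$ turns out to be.

Our basic operation, $\mathrm{Reduce}(S,\ell,\eta)$, takes a set $S$ of points from a stretch of the path of length at most $\ell$, together with a tolerance $0<\eta\le\ell$. It divides $S$ into groups and replaces each group by an approximate hull. Groups on which the entropy may be steep receive more accurate hulls. Lemma 3 specifies the operation.

### 3.2 The Hull Summary

Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. When example $t+1$ arrives, we learn whether $t$ is a cut. We *accept* the cut $0$. We accept a later cut $t$ if $t\ge(1+\delta^2)t'$, where $t'$ is the last accepted cut. An accepted cut is stored as $x_t$ together with a threshold that produces it.

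After $n$ examples, the positions $0,\dots,n-1$ are divided into blocks whose lengths are the powers of two in the binary expansion of $n$, longest first. Each block stores some of its accepted cuts, and empty blocks take no space. A new position forms a block of length one, and blocks of equal length are then merged as in a binary counter.

When a block of length $\ell$ is formed by a merge at time $\tau$, the union $S$ of the two stored sets is replaced by
$$\mathrm{Reduce}\big(S,\ \ell,\ \min\{\ell,\ \delta\sqrt{\ell\tau}\}\big).$$
To answer a query, we return the stored cut that minimizes $F_T$. The cut $n$ is not needed, since it has the same entropy as the cut $0$.

## 4 Analytical Evaluation of the Hull Summary

**Theorem 1.** *Fix $c\ge2$ and let $0<\varepsilon<1$. At any point of a sorted stream, the hull summary yields an $\varepsilon$-optimal threshold and an estimate of $I^*$ with absolute error at most $\varepsilon$. It is deterministic, does not need to know $n$, and uses $O(\varepsilon^{-\alpha_c})$ words.*

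The proof uses three lemmas. The *variation* of a sequence of numbers is the sum of the absolute differences of consecutive terms. The first lemma produces the exponent. Its parameter $\theta$ records a saving when one coordinate varies little, which will pay for the unbounded slope of the entropy.

**Lemma 1.** *Let $D\ge1$, $0<\theta\le1$ and $\theta\ell\ge1$. Put $\ell_1=\theta\ell$ and $\ell_2=\dots=\ell_D=\ell$. Let $f_1,\dots,f_m$ be affine functions on $[-1,1]^D$ such that, for each $k$, the sequence $\partial_kf_1,\dots,\partial_kf_m$ has variation at most $\ell_k$. Then some subfamily of $O(\theta^{2^{-D}}\ell^{1-2^{-D}})$ functions has a maximum that is everywhere at least $\max_i f_i-2D^2$.*

*Proof.* We use induction on $D$. Put
$$N=\theta^{2^{-D}}\ell^{1-2^{-D}},\qquad N'=\ell^{1-2^{1-D}},\qquad E=2(D-1)^2.$$
Then $N=(\theta\ell)^{2^{-D}}N'\ge N'\ge1$ and $N^2=\theta^{2^{1-D}}\ell N'$.

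*Step 1: the walls of a grid.* Divide the $k$th side of the cube into $\lceil\ell_k/N\rceil$ equal intervals, of length $h_k\le2N/\ell_k$. This divides the cube into cells. Including the faces of the cube, at most $\ell_k/N+2$ grid hyperplanes are orthogonal to the $k$th axis.

On each of these hyperplanes, choose a subfamily with error at most $E$. If $D=1$, the hyperplane is a point and one function suffices. Otherwise the induction hypothesis gives $O(N')$ functions when $k=1$, and $O(\theta^{2^{1-D}}N')$ functions when $k>1$. Since $\theta\le\theta^{2^{1-D}}$, the total number chosen is
$$O\Big(N'+\frac{\theta\ell}{N}N'+\frac{\ell}{N}\theta^{2^{1-D}}N'\Big)=O(N).$$
Let $g$ be their maximum. It is convex, and $g\ge f_i-E$ on every grid hyperplane, for every $i$.

*Step 2: windows.* Divide $f_1,\dots,f_m$ greedily into maximal runs in which the $k$th derivative has variation at most $\ell_k/N$ for every $k$. Call these runs *windows*. Each window but the last exceeds one of these limits when the next function is added. So there are at most $DN+1$ windows.

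Measure distance by $\|u\|=\max_k|u_k|/h_k$, so that cells have diameter one. If $f$ and $f'$ belong to the same window, then
$$|(f-f')(u)-(f-f')(u')|\le2D\|u-u'\|.\tag{3}$$

*Step 3: a window matters in only one cell.* Call $(f,u)$ a *violation* if $f(u)>g(u)+E+D$. By Step 1, $u$ then lies in the interior of a cell. We claim that if $(f,u)$ and $(f',u')$ are violations from the same window, then $u$ and $u'$ lie in the same cell.

Suppose not, and traverse the segment from $u$ to $u'$ at unit speed in the norm $\|\cdot\|$. Let $\sigma$ and $\sigma'$ be the slopes of $f$ and $f'$ along it.

The initial part of the segment, inside the cell of $u$, has length at most one and ends on a grid hyperplane. On this part $g-f$ rises from less than $-E-D$ to at least $-E$. The average slope of $g$ there therefore exceeds $\sigma+D$. In the same way, the average slope of $g$ on the final part, inside the cell of $u'$, is less than $\sigma'-D$.

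Convexity of $g$ now gives $\sigma'-\sigma>2D$, contrary to (3). This proves the claim.

*Step 4: one more function per window.* For each window that has a violation, pick a point $u$ where one occurs. Add to the subfamily the function $f$ of that window that is largest at $u$. For any violation $(f',u')$ from this window, Step 3 and (3) give
$$f'(u')-f(u')\le f'(u)-f(u)+2D\le2D.$$
The error is now at most $\max\{E+D,2D\}\le2D^2$ everywhere, and the subfamily has $O(N)$ members. ∎

**Lemma 2.** *Let $d\ge2$, $0<\mu\le1$ and $0<\delta\le\mu\ell$. Consider a finite sequence of points in $\mathbb R^d$ in which every coordinate has variation at most $\ell$, and some coordinate has variation at most $\mu\ell$. It has a $\delta$-hull of size $O(\mu^{2^{-d}}(\ell/\delta)^{\alpha_d})$.*

*Proof.* Let $S$ be the set of points, and suppose the special coordinate is the first. Put $D=d-1$ and $\theta=\sqrt\mu$. Rescale so that $\delta=2D^2$; then $\theta\ell\ge1$.

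Consider the following $2d$ boxes of vectors $w$, each of dimension $D$:

- $w_1=\pm1$, and $|w_j|\le\theta$ for $j\ge2$;
- for each $k\ge2$: $w_k=\pm1$, $|w_1|\le1/\theta$, and $|w_j|\le1$ for $j\ne1,k$.

Parametrize each box by $[-1,1]^D$. The functions $w\mapsto w\cdot p$, for $p\in S$, then satisfy the hypothesis of Lemma 1. Indeed, on a box of the first kind all the variations are at most $\theta\ell$. On a box of the second kind the first is at most $\mu\ell/\theta=\theta\ell$, and the others are at most $\ell$.

Let $Q$ be the union of the $2d$ subsets given by Lemma 1. It has the required size, and on every box
$$\max_{q\in Q}w\cdot q\ge\max_{p\in S}w\cdot p-\delta.$$
Every nonzero $w$ with $\|w\|_\infty\le1$ equals $tw'$ with $0<t\le1$ and $w'$ in one of the boxes. Take $t=|w_1|$ if $\max_{j\ge2}|w_j|\le\theta|w_1|$, and $t=\max_{j\ge2}|w_j|$ otherwise. So the inequality holds whenever $\|w\|_\infty\le1$. By the separation theorem, $Q$ is a $\delta$-hull. ∎

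Combining Lemma 2 directly with (2) would lose a logarithmic factor. The next lemma avoids this loss and defines Reduce.

**Lemma 3.** *Let $S$ be a nonempty set of points from a stretch of the path of length at most $\ell$, and let $0<\eta\le\ell$. There is a set $Q\subseteq S$ of size $O((\ell/\eta)^{\alpha_c})$ such that, for every $T$ that dominates all points of $S$ and has $|T|=n\ge\ell$,*
$$\min_QF_T\le\min_SF_T+O\big(\eta\ln(en/\ell)\big).$$

*Proof.* Let $a$ and $b$ be the first and last points of $S$, and define the concave function
$$\rho(x)=\min_y\min\{x_y-a_y,\ b_y-x_y\}.$$
Put $k_0=\lfloor\log_2(\ell/\eta)\rfloor$. The *level* of $x\in S$ is the largest $k\in\{0,\dots,k_0\}$ with $\rho(x)\le2^{-k}\ell$. Divide each level into at most $2c$ groups, according to which term attains the minimum in $\rho$.

Since the path is monotone, some coordinate has variation at most $2^{-k}\ell$ in each group of level $k$. Apply Lemma 2 to the group with $\mu=2^{-k}$ and tolerance $\delta_k=\eta/(k+1)\le2^{-k}\ell$. Let $Q$ be the union of the resulting hulls. Then
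$$|Q|=O\Big((\ell/\eta)^{\alpha_c}\sum_{k\ge0}(k+1)\,2^{-k2^{-c}}\Big)=O\big((\ell/\eta)^{\alpha_c}\big).$$

Let $x\in S$ have level $k$. Some convex combination $\bar x$ of the retained points of its group satisfies $|x-\bar x|\le\delta_k$. By concavity, $\min_QF_T\le F_T(\bar x)$.

If $k<k_0$, then $\rho>2^{-k-1}\ell$ on the segment from $x$ to $\bar x$. By (1),
$$F_T(\bar x)-F_T(x)\le\delta_k\ln(2^{k+1}n/\ell)\le\eta\ln(en/\ell).$$
If $k=k_0$, then $\delta_k\ge4^{-k-1}\ell$, and (2) gives the same bound up to a constant factor. ∎

*Proof of Theorem 1.* We first bound the error. A rejected cut is within $\delta^2n$ steps of an accepted one. By (2), rejecting cuts raises the minimum of $F_T$ by $O(\delta n)$. The error of a block is at most the larger of the errors of its two halves, plus the error of its own reduction. By Lemma 3, every block therefore has error
$$O\Big(\sum_{\ell=2^j\le n}\delta\sqrt{\ell n}\,\ln(en/\ell)\Big)=O(\delta n).$$
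For a suitable $\delta=\Theta(\varepsilon)$, the total is at most $\varepsilon n/2$. This leaves room for rounding when $F_T$ is evaluated.

Next we bound the size. Every current block was formed at a time $\tau>n/2$. A block of length $\ell$ thus stores
$$O\big(1+\delta^{-\alpha_c}(\ell/n)^{\alpha_c/2}\big)$$
cuts. The second terms form a geometric series with sum $O(\delta^{-\alpha_c})$.

The blocks of length at most $\delta^2n/4$ lie within the last $\delta^2n/2$ positions, which contain at most one accepted cut. Hence only $O(\log(1/\delta))$ blocks are nonempty, and the first terms also sum to $O(\delta^{-\alpha_c})$. The same bounds hold during a sequence of merges.

Finally, Reduce needs little workspace. Its parameters can be rounded to powers of two, and the recursion in Lemma 1 has constant depth and only marks input points. Finding a violation is a linear program with a constant number of variables. Enumerating its bases takes $O(1)$ further words and time polynomial in $1/\varepsilon$. ∎

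The proof uses only concavity and the bounds (1) and (2), up to constants. It therefore also applies to the weighted Gini impurity, which is concave and Lipschitz in the counts. For two classes, sorted order thus lowers the cost of a Gini split from $\tilde\Theta(1/\varepsilon)$ [3] to $O(\varepsilon^{-1/2})$ words.

Combining hulls with exponential spacing from both ends, as in [1], removes the absolute error.

**Theorem 2.** *Fix $c\ge2$ and let $0<\varepsilon<1$. On a sorted stream, a deterministic one-pass algorithm with $O(\varepsilon^{-\alpha_c}\log^4n)$ words finds a threshold $v$ with $I(v)\le(1+\varepsilon)I^*$.*

*Proof.* Use the same blocks, but accept every cut. Reduce a block of length $2^j$ as follows.

Let $a$ and $b$ be its first and last stored points. Group the points according to which of the ranges $\{0\},[1,2),[2,4),\dots$ contains each of the $2c$ numbers $x_y-a_y$ and $b_y-x_y$. These numbers are monotone along the path, so there are $O(j+1)$ groups.

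Within a group, let $r_y$ be the variation of coordinate $y$. Every member $x$ satisfies $r_y\le\min\{x_y,T_y-x_y\}$, whatever the final counts $T$ are. Divide each nonconstant coordinate by $r_y$, and apply Lemma 2 with $\ell=\mu=1$ and tolerance $\delta_j=\varepsilon/(4(j+1)^2)$.

For each member $x$, we obtain a convex combination $\bar x$ of retained points such that
$$\bar x\le(1+\delta_j)x\quad\text{and}\quad T-\bar x\le(1+\delta_j)(T-x).$$
Since $\Phi$ is nondecreasing and homogeneous, $F_T(\bar x)\le(1+\delta_j)F_T(x)$. By concavity, some retained point is at least as good as $\bar x$.

The accumulated factor is $\prod_j(1+\delta_j)\le e^{\varepsilon/2}<1+\varepsilon$. A block of length $2^j$ stores $O(\varepsilon^{-\alpha_c}(j+1)^3)$ cuts, and summing over $j$ gives the bound. ∎

## 5 Worst-Case Evaluation

We now show that the exponent $\alpha_c$ is the best possible. We first build a short curve with many well separated extreme points. We then turn the curve into a stream in which a suitable continuation makes any chosen one of these points the best split.

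### 5.1 A Hard Curve

The curve scans a grid on a paraboloid in the manner of an odometer. Each side of the grid is about the square of the previous one.

Let $D=d-1$. Write points of $\mathbb R^d$ as $(z,h)$ with $z\in\mathbb R^D$, and put $\sigma(z,h)=z_1+\dots+z_D$.

**Lemma 4.** *Let $m\ge2$ be an integer and let $R=(4m)^{2^D}/4$. There are $V=\Theta(R^{\alpha_d})$ points $P_1,\dots,P_V\in\mathbb Z^d$ and vectors $u_1,\dots,u_V\in[0,2]^D\times\{1\}$ such that:*

*(a) $|P_j-P_i|\le\min\{R,\ 8\sigma(P_j-P_i)\}$ for $i<j$;*

*(b) $u_i\cdot(P_i-P_j)\ge\max\{1,\ |P_i-P_j|^2/(4R)\}$ for $i\ne j$.*

*Proof.* Put $m_1=m$ and $m_{k+1}=4m_k^2$, so that $m_{D+1}=R$. For each integer vector $a$ with $0\le a_k<m_k$ for $1\le k\le D$, define
$$P(a)=\Big(m_1a_1,\dots,m_Da_D,\ -\sum_ka_k^2\Big),\qquad u(a)=\Big(\frac{2a_1}{m_1},\dots,\frac{2a_D}{m_D},\ 1\Big).$$
The number of points is $m_1\cdots m_D=R/(4^Dm)=\Theta(R^{\alpha_d})$. Expanding gives
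$$u(a)\cdot\big(P(a)-P(a')\big)=\sum_k(a_k-a'_k)^2.\tag{4}$$

Order the vectors $a$ by the last coordinate in which they differ. Suppose $a$ precedes $a'$, let $k$ be that coordinate, and put $L=m_k(a'_k-a_k)$. The recurrence gives $\sum_{j<k}m_j^2\le m_k/2\le L/2$. Index $k$ contributes at most $3L$ to $|P(a')-P(a)|$, and an index $j<k$ contributes at most $2m_j^2$. Therefore
$$|P(a')-P(a)|\le4L,\qquad\sigma\big(P(a')-P(a)\big)\ge L/2.$$
Since $4L\le4m_D^2=R$, this proves (a). Since $(4L)^2\le4R(a'_k-a_k)^2$, equation (4) proves (b). ∎

**Theorem 3.** *Fix $d\ge2$ and let $\varepsilon>0$ be sufficiently small. The convex hull of any curve of length at most one in $\mathbb R^d$ is within Hausdorff distance $\varepsilon$ of the convex hull of $O(\varepsilon^{-\alpha_d})$ points of the curve. Conversely, there is such a curve for which every polytope within Hausdorff distance $\varepsilon$ of its convex hull has $\Omega(\varepsilon^{-\alpha_d})$ vertices.*

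*Proof.* For the upper bound, sample the curve at intervals of arc length $\varepsilon/2$. Then apply Lemma 2 with $\ell=\mu=1$ and $\delta=\varepsilon/2$.

For the lower bound, join $P_1,\dots,P_V$ in order. By (a), this curve has length at most $8\sigma(P_V-P_1)\le8R$. Take a polytope within Euclidean Hausdorff distance $\delta<1/(8\sqrt d)$ of its convex hull. For each vertex, fix a convex combination $\sum_j\beta_jP_j$ within distance $\delta$ of it.

For each $i$, some vertex $p$ satisfies $u_i\cdot p\ge u_i\cdot P_i-\delta\|u_i\|_2$. By (b), the combination fixed for $p$ has
$$1-\beta_i\le2\delta\|u_i\|_2<1/2.$$
One combination can satisfy this for only one $i$, so the polytope has at least $V$ vertices.

Now choose the largest $m$ with $8R\varepsilon<1/(8\sqrt d)$, and scale by $1/(8R)$. Then $R=\Theta(1/\varepsilon)$ and $V=\Theta(\varepsilon^{-\alpha_d})$. ∎

### 5.2 Memory Usage of Any Summary

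**Theorem 4.** *Fix $c\ge2$. Let $\varepsilon>0$ be sufficiently small, $n\ge1/\varepsilon$, and $U\ge2n$. Consider a randomized one-pass algorithm that succeeds with probability at least $2/3$ on every sorted stream of length $n$ with distinct feature values in $\{1,\dots,U\}$.*

*(a) If it estimates $I^*$ with absolute error at most $\varepsilon$, it uses $\Omega(\varepsilon^{-\alpha_c})$ bits.*

*(b) If it returns an $\varepsilon$-optimal threshold, it uses $\Omega(\varepsilon^{-\alpha_c}\log(U/n))$ bits.*

For $U\ge n^2$, part (b) matches Theorem 1 up to a constant factor. Since $I^*\le\ln c$, both parts also hold for relative error $\varepsilon$, and for the combination of relative and absolute error used in [1].

To prove the theorem, we first turn the points of Lemma 4, with $d=c$, into class counts. We use a large integer constant $K\ge8$ and a small constant $\kappa>0$. They are chosen in this order, both depending only on $c$. Then $\varepsilon$ is taken small enough, which also makes $n$ large.

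Define the integer linear map
$$M(z,h)=\big(h+DK^2\sigma,\ Kz_1+K^2\sigma,\ \dots,\ Kz_D+K^2\sigma\big),\qquad\sigma=\sigma(z,h).$$
By Lemma 4(a), $M(P_j-P_i)\ge0$ for $i<j$. The map is invertible: if $x=M(z,h)$ and $X$ is the sum of the last $D$ coordinates of $x$, then
$$h=x_1-\frac{DK}{1+DK}X,\qquad z_k=\frac{x_{k+1}}{K}-\frac{X}{1+DK}.$$
Define $w_i$ by $w_i\cdot x=u_i\cdot M^{-1}x$. These formulas show that $w_i=w^*+O(1/K)$, where $w^*=(1,-1,\dots,-1)$. Put
$$p^*=\Big(\frac23,\frac1{3D},\dots,\frac1{3D}\Big),\qquad q^*=\Big(\frac13,\frac2{3D},\dots,\frac2{3D}\Big),$$
so that $\ln(p^*_y/q^*_y)=w^*_y\ln2$.

Let $s=40\lceil\varepsilon n\rceil\le80\varepsilon n$. In Lemma 4, take the largest $m$ with $sR\le\kappa n$. Then $R=\Theta(1/\varepsilon)$ and $V=\Theta(\varepsilon^{-\alpha_c})$. Define the *peaks*
$$b_j=\lfloor np^*/2\rfloor+sM(P_j-P_1),\qquad1\le j\le V.$$
With $e_1,e_2$ the first two unit vectors, add two end points
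$$b_0=b_1-\lfloor\kappa n\rfloor e_1,\qquad b_{V+1}=b_V+\lfloor\kappa n\rfloor e_2.$$
Then $0\le b_0\le b_1\le\dots\le b_{V+1}$. The times $t_j=|b_j|$ satisfy $t_{j+1}-t_j\ge s$.

**Lemma 5.** *For each $i\in\{1,\dots,V\}$ there is an integer vector $T\ge b_{V+1}$ with $|T|=n$ such that:*

*(a) on the box $b_0\le x\le b_{V+1}$, we have $\partial_1G_T\ge1/2$, and $\partial_yG_T\le-1/2$ for $y\ge2$;*

*(b) $G_T(b_i)\ge G_T(b_j)+s/4$ for every other peak $b_j$.*

*Proof.* Consider the equation $\sum_yp_ye^{-\lambda w_y}=1$. At $(p,w)=(p^*,w^*)$ it has the solution $\lambda=\ln2$, and there the derivative of its left side in $\lambda$ is $1/3$. By the implicit function theorem, it has a solution $\lambda$ that depends continuously on $(p,w)$ near this point.

Apply this with $p=b_i/t_i$ and $w=w_i$, and put $q_y=p_ye^{-\lambda w_y}$. Then $q$ is a probability vector. Round $(n-t_i)q$ to an integer vector $r$ with the same sum, changing each coordinate by at most one. Set $T=b_i+r$.

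Let $C_K$ be the $\ell_1$ operator norm of $M$. The box has diameter at most $(C_K+2)\kappa n$. So by taking $K$ large, then $\kappa$ small, then $n$ large, we can make $\lambda$, $x/n$ and $(T-x)/n$ as close as we wish to $\ln2$, $p^*/2$ and $q^*/2$. This holds uniformly in $i$ and in $x$ in the box. In particular, $\lambda\ge1/2$ and $T\ge b_{V+1}$. Part (a) follows from $\ln 2>1/2$ and
$$\partial_yG_T(x)=\ln\frac{x_y}{|x|}-\ln\frac{T_y-x_y}{n-|x|}.$$

The same formula shows that $\nabla G_T(b_i)=\lambda w_i+O(1/n)$, and that all second derivatives of $G_T$ are $O(1/n)$ on the box. Put $A=u_i\cdot(P_i-P_j)\ge1$, so that $w_i\cdot(b_i-b_j)=sA$. Since $|b_i-b_j|\ge1$, Taylor's theorem gives
$$G_T(b_i)-G_T(b_j)\ge\lambda sA-O\big(|b_i-b_j|^2/n\big).$$
By Lemma 4(b),
$$|b_i-b_j|^2/n\le4C_K^2s^2RA/n\le4C_K^2\kappa\,sA.$$
For small $\kappa$, the difference in gain is therefore at least $sA/4$. ∎

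*Proof of Theorem 4.* We use the index problem. Alice holds $N$ independent uniform symbols from an alphabet of size $W\ge2$ and sends one message. Bob must recover any requested symbol with probability at least $2/3$. By Fano's inequality the message carries $\Omega(\log W)$ bits of information about each symbol. By independence, it has $\Omega(N\log W)$ bits.

In our reductions, Alice runs the algorithm on a prefix of a stream and sends its memory. Bob, who holds an index $i$, completes the stream.

*The labels.* Alice chooses a set $Z\subseteq\{1,\dots,V\}$ that contains $1$ and $V$. The path of class counts has three parts.

1. Alice goes from $0$ to $b_0$, staying within distance $O(1)$ of the straight segment. Rounding down the points of the segment gives such a path.
2. Alice visits the peaks $b_j$ with $j\in Z$ in order, and then goes to $b_{V+1}$. On each leg she emits the required examples of classes $2,\dots,c$ first, and those of class $1$ last.
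3. Bob takes the vector $T$ given by Lemma 5 for his index $i$. He goes from $b_{V+1}$ to $T$, again within distance $O(1)$ of the straight segment.

Write $G=G_T$. Since $G$ is convex and nonnegative with $G(0)=0$, it is at most $G(b_0)$ on the segment from $0$ to $b_0$. By (2) and Lemma 5(a), every point $x$ of the first part satisfies
$$G(x)\le G(b_1)-\lfloor\kappa n\rfloor/2+O(\log n)<G(b_1)-\varepsilon n.$$
Likewise, since $G(T)=0$, every point of the third part has $G(x)<G(b_V)-\varepsilon n$. So neither part contains an $\varepsilon$-optimal cut.

In the second part, Lemma 5(a) shows that $G$ falls by at least $1/2$ per step after a peak, and then rises by at least $1/2$ per step up to the next one. Every time $t$ in this part therefore has a $j\in Z$ with
$$G(x_t)\le G(b_j)-|t-t_j|/2.\tag{5}$$
In particular, the maximum of $G$ along the path is $\max_{j\in Z}G(b_j)$.

*Part (a).* Alice encodes $V-2$ bits as the membership of $2,\dots,V-1$ in $Z$. Example $t$ has feature value $t$. By Lemma 5(b), the maximum of $G$ is $G(b_i)$ if $i\in Z$, and at most $G(b_i)-10\varepsilon n$ otherwise. This maximum equals $\Phi(T)-nI^*$, and Bob knows $T$ and $b_i$. An estimate of $I^*$ to within $\varepsilon$ thus tells him whether $i\in Z$, so the memory has $\Omega(V)$ bits.

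*Part (b).* Alice takes $Z=\{1,\dots,V\}$ and encodes symbols $\xi_1,\dots,\xi_V\in\{0,\dots,W-1\}$ in the feature values, where $W=\lfloor U/n\rfloor$.

Fix integers $0=\tau_0<\tau_1<\dots<\tau_V=t_{V+1}$ such that the interval $J_j=(\tau_{j-1},\tau_j]$ contains every time within $s/4$ of $t_j$. This is possible because $t_{j+1}-t_j\ge s$. Give example $t\in J_j$ the feature value
$$W\tau_{j-1}+\xi_j(\tau_j-\tau_{j-1})+(t-\tau_{j-1}).$$
Thus the values in $J_j$ fill one of $W$ equal parts of $(W\tau_{j-1},W\tau_j]$, and $\xi_j$ determines which. Bob gives his example at time $t$ the value $Wt$. All the values are strictly increasing and at most $U$.

Let $v$ be an $\varepsilon$-optimal threshold, with cut $t$. Then $G(x_t)\ge G(b_i)-\varepsilon n$. By Lemma 5(b), the index $j$ in (5) must be $i$, and so $|t-t_i|\le2\varepsilon n$. Hence $t$ and $t+1$ both lie in $J_i$.

Their feature values are consecutive integers, so $v$ is the feature value of example $t$. From it Bob reads off $\xi_i$. The memory therefore has $\Omega(V\log W)$ bits. ∎

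## 6 Conclusion

For a fixed number $c$ of classes, an $\varepsilon$-optimal entropy split of a sorted stream can be found in one pass with $O(\varepsilon^{-(1-2^{1-c})})$ words. For small $\varepsilon$, $n\ge1/\varepsilon$ and $U\ge n^2$, no algorithm does better by more than a constant factor, even with randomness. Sorted order thus gives a polynomial saving over quantile summaries for every fixed $c$, and each additional class halves the exponent of that saving. The same exponent governs the approximation of convex hulls of curves.

Three gaps remain. For estimating the best gain without returning a threshold, our bounds differ by the length of a word. For purely relative error, they differ by further logarithmic factors. Finally, our constants depend on $c$, so the results do not settle the case in which the number of classes grows with $1/\varepsilon$.
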